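\documentclass[11pt,reqno]{amsart}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Nn}{\mathcal{N}^{(n)}}
\newcommand{\Nd}{\mathcal{N}^{(n)\dagger}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}[lemm]{Theorem}
\newtheorem{coro}[lemm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Second-order coding bounds for quantum channels]{Second-Order Coding Bounds for All\\ Finite-Dimensional Memoryless Quantum Channels}
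\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $n$ uses of an arbitrary finite-dimensional memoryless quantum channel, with no restriction on the entanglement of the codewords. We prove that, for every fixed error in $(0,1)$, the logarithm of the largest size of a classical (respectively, quantum) code differs from the Holevo (respectively, coherent) information of the $n$-fold channel by $O(\sqrt n\log d)$. Here $d\geq2$ is the smaller of the input and output dimensions. For classical communication this order is optimal in both $n$ and $d$. It follows that, near either capacity, the error exponent and the strong converse exponent are at least quadratic in the gap to capacity, with a constant depending only on $d$. We also obtain $O(\sqrt n)$ converse bounds for private communication, and for sending independent classical messages over any finite-dimensional quantum broadcast channel. The latter comes from a second-order Fano-type inequality for entangled codewords that are matched to the decoder. The tool behind all these results is a reverse hypercontractive inequality which holds, as an operator inequality, for every tensor product of finite-dimensional quantum channels.
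\end{abstract}

\maketitle

\section{Introduction}

A memoryless channel models a noisy link which acts independently on each signal that a sender (say, Alice) transmits to a receiver (say, Bob). Its basic figure of merit is the largest number $M(n,\eps)$ of messages that can be sent in $n$ uses with probability of error at most $\eps$. For a classical discrete channel with capacity $C$, and any $\eps\in(0,1)$,
\begin{equation}\label{eq:classical}
\log M(n,\eps)=nC+O(\sqrt n),
\end{equation}
and the coefficient of $\sqrt n$ is known \cite{Str62,PPV10}. Thus the optimal error climbs from almost zero to almost one while the length of the message changes by $O(\sqrt n)$ bits. The reason is that the optimal input is a product distribution, so that the information density is a sum of independent random variables.

This reasoning does not apply to a quantum channel $\cN$. Its capacities for classical, quantum and private communication are \cite{Hol98,SW97,Llo97,Dev05,CWY04}
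\begin{equation}\label{eq:capacities}
C=\lim_{n\to\infty}\frac{\chi(\cN^{\otimes n})}{n},\qquad
Q=\lim_{n\to\infty}\frac{I_c(\cN^{\otimes n})}{n},\qquad
P=\lim_{n\to\infty}\frac{I_p(\cN^{\otimes n})}{n},
\end{equation}
where $\chi$, $I_c$ and $I_p$ are the Holevo, coherent and private information. Entanglement between channel uses can increase the rate \cite{Has09}, and the structure of optimal inputs is unknown in general. Expansions such as \eqref{eq:classical} have been obtained for product codewords \cite{TT15} and for particular channels (see e.g.~\cite{TBR16}).

For general channels, even the strong converse property is recent. Following work of Kondra \emph{et al.}~\cite{KBK26} on degradable and antidegradable channels, it was proved for $C$ and $Q$ by Cheng and Tomamichel \cite{CT26}, and for $C$, $Q$ and $P$ by Beigi and Tomamichel \cite{BT26}. Both proofs lose a binary entropy term. In \cite{CT26} it comes from a continuity bound for the conditional entropy. In \cite{BT26} it comes from a blowing-up lemma, whose cost at fixed error is of order $\sqrt n\log n$. To our knowledge, no converse with a term of order $\sqrt n$ was known for a general channel. On the side of achievability, the usual coding theorems repeat a good input for $k$ uses many times. Their error bounds deteriorate with $k$, which may have to grow as the rate approaches capacity.

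A similar superfluous logarithm is familiar from classical network information theory, where it comes from the blowing-up lemma of Ahlswede, G\'acs and K\"orner \cite{AGK76}. Liu, van Handel and Verd\'u \cite{LHV18} removed it by smoothing the decoder with a Markov semigroup and applying reverse hypercontractivity \cite{MOS13}. Beigi, Datta and Rouz\'e \cite{BDR20} brought this approach to the quantum setting. Cheng, Datta and Rouz\'e \cite{CDR19} used it to treat classical-quantum (c-q) degraded broadcast channels, by way of the second-order Fano-type inequality
\begin{equation}\label{eq:CDR}
\log|\cM|\leq I(M;B^n)+2\sqrt{nd_B\log\tfrac1{1-\eps}}+\log\tfrac1{1-\eps}.
\end{equation}
Here $\cM$ is the message set, $d_B$ is the output dimension, and $1-\eps$ bounds the geometric average of the success probabilities from below.

Two obstacles prevent a direct extension of \eqref{eq:CDR} to quantum inputs. First, the semigroup in its proof is built from the tensor factors of the output state, and for entangled codewords \eqref{eq:CDR} is false (see Remark~\ref{rem:false}). Second, the proof uses an inequality of \cite{BDR20} between weighted $L_p$ and $L_q$ norms with $p<0<q$. Wu \cite[Remark 5.4]{Wu26} has recently shown that this inequality is not valid in general for such exponents.

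In this paper, we prove a different reverse hypercontractive inequality. It passes from positive to negative exponents, and it is an inequality between operators on the \emph{input} space of the channel, so that it applies to entangled inputs. We deduce that, for every finite-dimensional channel and every fixed $\eps\in(0,1)$, the largest sizes of classical and quantum codes satisfy
\begin{equation}\label{eq:headline}
\log M_C(n,\eps)=\chi(\cN^{\otimes n})+O(\sqrt n\log d),\qquad
\log M_Q(n,\eps)=I_c(\cN^{\otimes n})+O(\sqrt n\log d).
\end{equation}
Here $d\geq2$ is the smaller of the input and output dimensions, and the implied constants depend only on $\eps$. The same $n$ appears on both sides of \eqref{eq:headline}. Hence each term of the first two sequences in \eqref{eq:capacities} has an operational meaning at its own blocklength. We also extend \eqref{eq:CDR} to entangled codewords that are matched to the decoder, with a constant that is logarithmic in the dimension. This yields a second-order converse for the capacity region of every finite-dimensional quantum broadcast channel.

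\medskip
\textbf{Organization of the paper:} Section~\ref{sec:notation} fixes the notation and defines the coding tasks. Section~\ref{sec:main} summarizes the results. We prove the reverse hypercontractive inequality in Section~\ref{sec:RHC} and the Fano-type inequality in Section~\ref{sec:Fano}. Section~\ref{sec:p2p} treats channels with one receiver, and Section~\ref{sec:BC} treats broadcast channels.

\section{Notations and Definitions}\label{sec:notation}

All Hilbert spaces are finite-dimensional, all sets of messages are finite, and logarithms are natural. We write $d_A$ for the dimension of a system $A$, $\I$ for the identity operator, $\|\cdot\|$ for the operator norm, and $\cN^\dagger$ for the adjoint of a superoperator $\cN$. Identity factors are omitted when no confusion can arise. We abbreviate ``completely positive'' as CP. The fidelity is $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1^2$. For a state $\omega$ and an operator $\nu\geq0$, the relative entropy is $D(\omega\|\nu):=\Tr[\omega(\log\omega-\log\nu)]$, with the usual support convention. The mutual information and the conditional entropy are denoted by $I(A;B)$ and $H(A|B)$. For $r\in(0,1)$, we use freely that $x\mapsto x^r$ is operator monotone and operator concave, and that $x\mapsto x^{-r}$ reverses the operator order.

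The following bound is one half of the variational formula for the measured relative entropy (see \cite{BFT17}).

\begin{lemm}\label{lemm:var}
For a state $\omega$, operators $0\neq\nu\geq0$ and $T>0$, and $\theta>0$,
\[
D(\omega\|\nu)+\log\Tr[\nu T]\;\geq\;\Tr[\omega\log T]\;\geq\;-\frac1\theta\log\Tr[\omega T^{-\theta}].
\]
\end{lemm}

Indeed, a measurement in an eigenbasis of $T$ does not increase $D$, and both inequalities then follow from Jensen's inequality. We also need two one-shot coding results.

\begin{lemm}[Hayashi--Nagaoka bound \cite{HN03}]\label{lemm:HN}
Let $p$ be a probability distribution, let $\omega^x$ be states with average $\bar\omega:=\sum_xp(x)\omega^x$, and let $0\leq\Pi^x\leq\I$. For every $M\in\mathbb N$, the c-q channel $x\mapsto\omega^x$ has a code of size $M$ whose average error is at most
\[
2\sum_xp(x)\Tr[\omega^x(\I-\Pi^x)]+4(M-1)\sum_xp(x)\Tr[\bar\omega\,\Pi^x].
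\]
\end{lemm}

Recall that $H_{\min}(R|E)_\rho:=-\log\min\{\Tr\nu_E:\rho_{RE}\leq\I_R\otimes\nu_E\}$. Its smooth version $H^\delta_{\min}$ is the maximum over subnormalized states within purified distance $\delta$ of $\rho$. For normalized states this distance is $\sqrt{1-F}$.

\begin{lemm}[One-shot quantum coding {\cite[Proposition 20]{MW14}, in the form of \cite[Fact 1]{BT26}}]\label{lemm:MW}
Let $V:A\to BE$ be a Stinespring isometry of a channel, let $|v\rangle_{RA}$ be a unit vector, and let $|\psi\rangle:=V|v\rangle$. For $0<\eta<\delta<1$, the channel has an entanglement-transmission code with fidelity at least $1-\delta^2$, whose dimension $M$ satisfies
\[
\log M\geq H_{\min}^{\delta-\eta}(R|E)_\psi-4\log\tfrac1\eta-\log2.
\]
\end{lemm}

\subsection{Dominated channels and the depolarizing semigroup}

Our constants depend on the channel through one number.

\begin{defn}\label{defn:dom}
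A channel $\cN^{A\to B}$ is \emph{$\kappa$-dominated} by a state $\sigma$ on $B$ if the map $\rho\mapsto\kappa\Tr[\rho]\,\sigma-\cN(\rho)$ is CP. In this case $\kappa\geq1$, and we set
\[
\ell:=\log(4\kappa+2)\geq\log6 .
\]
\end{defn}

The completely depolarizing channel in dimension $d$ is the average of $d^2$ unitary conjugations, one of which is the identity. Composing it with $\cN$ on either side shows that $\cN$ is $d_B^2$-dominated by $\I/d_B$, and $d_A^2$-dominated by $\cN(\I/d_A)$. Hence for \emph{every} channel one may take
\begin{equation}\label{eq:ell}
\ell=\log(4d^2+2),\qquad d:=\min\{d_A,d_B\}.
\end{equation}
We identify a c-q channel $x\mapsto\rho^x$, $x\in\cX$, with the map $\rho\mapsto\sum_x\langle x|\rho|x\rangle\rho^x$. It is $\kappa$-dominated by $\sigma$ if $\rho^x\leq\kappa\sigma$ for all $x$, so one may take $\kappa=\min\{|\cX|,d_B\}$.

The \emph{generalized quantum depolarizing semigroup} with invariant state $\sigma$ consists of the unital CP maps
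\[
\Phi_{t,\sigma}(T):=\e^{-t}T+(1-\e^{-t})\Tr[\sigma T]\,\I,\qquad t\geq0 .
\]
Suppose that $\cN_i^{A_i\to B_i}$ is $\kappa$-dominated by $\sigma_i$ for $i=1,\dots,n$, and let $R$ be a reference system, which may be trivial. We write
\begin{equation}\label{eq:products}
\Nn:=\id_R\otimes\cN_1\otimes\cdots\otimes\cN_n,\qquad
\Phi_t:=\id_R\otimes\Phi_{t,\sigma_1}\otimes\cdots\otimes\Phi_{t,\sigma_n}.
\end{equation}
Except in Result 1 and Section~\ref{sec:RHC}, all the $\cN_i$ equal one channel $\cN$, and all the $\sigma_i$ equal one state $\sigma$.

\subsection{Codes for a quantum channel}

Fix a Stinespring isometry $A\to BE$ of $\cN$. For $\eps\in(0,1)$, we consider three kinds of $(n,M,\eps)$ codes.

A \emph{classical code} consists of states $\rho^1,\dots,\rho^M$ on $A^n$ and a positive operator-valued measure (POVM) $\{\Pi^m\}$ on $B^n$ with $\frac1M\sum_m\Tr[\Nn(\rho^m)\Pi^m]\geq1-\eps$.

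A \emph{quantum code} consists of a state $\rho$ on $RA^n$, where $d_R=M$, and a channel $\mathcal D$ from $B^n$ to a copy of $R$. With $\phi$ denoting the maximally entangled state, we require that
\begin{equation}\label{eq:qtest}
\Tr[\Nn(\rho)\,\Pi]\geq1-\eps,\qquad\text{where }\ \Pi:=(\id_R\otimes\mathcal D^\dagger)(\phi).
\end{equation}
Note that $0\leq\Pi\leq\I$ and $\Tr_R\Pi=\I/M$. This is the task of entanglement generation. Every entanglement-transmission code is such a code.

A \emph{private code} consists of a distribution $p$ on keys $k\in\{1,\dots,M\}$, states $\rho^k$ on $A^n$, and a POVM $\{\Pi^k\}$ on $B^n$. We require that the joint state of Alice's key $K$, Bob's outcome $\widehat K$ and the environment $E^n$ has fidelity at least $1-\eps$ with $\frac1M\sum_k\proj{kk}\otimes\nu_{E^n}$, for some state $\nu_{E^n}$. Uniform $p$ corresponds to the transmission of a secret message.

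Let $M_C(n,\eps)$, $M_Q(n,\eps)$ and $M_P(n,\eps)$ be the largest sizes of such codes. The corresponding entropic quantities are
\[
\chi(\cN):=\max I(X;B),\qquad
I_c(\cN):=\max D(\omega_{RB}\|\I_R\otimes\omega_B),\qquad
I_p(\cN):=\max\,[I(X;B)-I(X;E)].
\]
The first and third maxima are over ensembles of input states labelled by $X$. The second is over the outputs $\omega_{RB}$ of pure states on $RA$. All three quantities are superadditive, so the limits in \eqref{eq:capacities} are also suprema over $n$.

Domination gives $\Nn(\rho)\leq\kappa^n\rho_R\otimes\sigma^{\otimes n}\leq\kappa^n\I_R\otimes\sigma^{\otimes n}$ for every input state. It follows that
\begin{equation}\label{eq:crude}
\chi(\cN^{\otimes n})\leq n\ell,\qquad I_c(\cN^{\otimes n})\leq n\ell,\qquad\text{and}\qquad
1-\eps\leq\frac{\kappa^n}{M}\quad\text{for all three kinds of code.}
\end{equation}
For a private code, the last bound follows by discarding $E^n$. The fidelity is then $\big(\sum_k\sqrt{p(k)s_k/M}\big)^2\leq\frac1M\sum_ks_k$, where $s_k:=\Tr[\Nn(\rho^k)\Pi^k]$.

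\subsection{Codes for a quantum broadcast channel}

A broadcast channel with $J$ receivers is a channel $\cN$ from $A$ to $B_{[1]}\cdots B_{[J]}$. We make no degradedness assumption. Let $\ell_j$ be the constant of Definition~\ref{defn:dom} for the marginal channel to receiver $j$.

A code of blocklength $n$ has message sets $\cM_1,\dots,\cM_J$. It consists of a state $\rho^{\mathbf m}$ on $A^n$ for each tuple $\mathbf m=(m_1,\dots,m_J)$, and a POVM $\{\Pi_j^{m_j}\}$ on $B_{[j]}^n$ for each $j$. The probability that all the receivers decode $\mathbf m$ correctly is
\[
s(\mathbf m):=\Tr\big[\Nn(\rho^{\mathbf m})\,\Pi_1^{m_1}\otimes\cdots\otimes\Pi_J^{m_J}\big].
\]
The code meets the \emph{average} (respectively, \emph{geometric average}) error criterion with error $\eps$ if the arithmetic (respectively, geometric) mean of $s(\mathbf m)$ is at least $1-\eps$. The maximal error criterion implies both. The \emph{capacity region} $\cC_\cN$ is the closure of the set of rate tuples that are achievable with vanishing average error.

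\section{Main Results}\label{sec:main}

We now summarize our results. They hold for all finite-dimensional channels, with $\ell$ given by Definition~\ref{defn:dom}, for instance by \eqref{eq:ell}. From here on we write
\[
L:=\log\frac1{1-\eps},\qquad L':=\log\frac{12}{\eps}.
\]

\noindent\textbf{Result 1 [Reverse hypercontractivity for channels, Theorem~\ref{theo:RHC}]} For $0<\theta<1/\ell$, $t=\pi\ell\theta$, and every operator $T>0$ on $RB^n$,
\[
\Nd\big(\Phi_t(T)^{-\theta}\big)\leq\e^{5n\ell^2\theta^2}\,\big[\Nd(T^\theta)\big]^{-1}.
\]

\noindent\textbf{Result 2 [Second-order coding bounds, Theorems~\ref{theo:main} and \ref{theo:private}]} For every $n$ and every $\eps\in(0,1)$,
\[
-5\ell\sqrt{nL'}-2L'\;\leq\;\log M_C(n,\eps)-\chi(\cN^{\otimes n})\;\leq\;5\ell\sqrt{nL}+L .
\]
The same bounds hold for $\log M_Q(n,\eps)-I_c(\cN^{\otimes n})$. The upper bound, with $10$ in place of $5$, holds for $\log M_P(n,\eps)-I_p(\cN^{\otimes n})$.

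\medskip
\noindent\textbf{Result 3 [Quadratic exponents, Corollary~\ref{coro:exp}]} At a rate whose distance from the classical or quantum capacity is $\Delta\in(0,\ell]$, the error exponent (below capacity) and the strong converse exponent (above capacity) are at least $\Delta^2/(30\ell^2)$.

\medskip
\noindent\textbf{Result 4 [Broadcast channels, Theorem~\ref{theo:BC}]} For a fixed broadcast channel and a fixed average error $\eps<1$, the rate tuple of every code of blocklength $n$ lies within $O(1/\sqrt n)$ of the capacity region.

\medskip
\textbf{Proof Ingredients:} Smoothing the decoder by a depolarizing semigroup is the strategy of \cite{LHV18,BDR20,CDR19}. From Beigi and Tomamichel \cite{BT26} we take two ideas. One is to replace a codeword by a top eigenvector of the pulled-back test. The other is to use the operator $\sN$ which counts the sites at which a vector leaves the range of the Stinespring isometry. They approximate the projector onto $\ker\sN$ by a polynomial in $\sN$. We instead regard this projector as the value at $z=0$ of the analytic family $z^{\sN}$, which is unitary for $|z|=1$. The main step is to show that, on a short arc around $z=1$, the effect of this unitary is absorbed by running the semigroup for a comparable time. The three-lines theorem then gives Result 1. This turns a lower bound on a positive moment, which a poor code or a relative entropy provides, into an upper bound on a negative moment. The latter yields both an entropic bound and a good code.

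\section{Reverse Hypercontractivity for Quantum Channels}\label{sec:RHC}

\begin{theo}[Reverse hypercontractivity for tensor products of channels]\label{theo:RHC}
Let $\cN_i$ be $\kappa$-dominated by $\sigma_i$ for $i=1,\dots,n$, and let $\Nn$ and $\Phi_t$ be as in \eqref{eq:products}. Let $0<\theta<1/\ell$ and $t=\pi\ell\theta$. Then every operator $T>0$ on $RB^n$ satisfies
\begin{equation}\label{eq:RHC}
\Nd\big(\Phi_t(T)^{-\theta}\big)\leq\e^{5n\ell^2\theta^2}\,\big[\Nd(T^\theta)\big]^{-1}.
\end{equation}
\end{theo}

\begin{remark}
Without smoothing, the operator Jensen inequality gives $\Nd(T^{-\theta})\geq[\Nd(T^\theta)]^{-1}$. The theorem reverses this. To explain its name, let $R$ and all the $A_i$ be trivial, so that $\cN_i$ prepares $\sigma_i$ and $\kappa=1$. With $\sigma^{(n)}:=\sigma_1\otimes\cdots\otimes\sigma_n$, inequality \eqref{eq:RHC} becomes
\[
\big(\Tr[\sigma^{(n)}\Phi_t(T)^{-\theta}]\big)^{-1/\theta}\geq\e^{-5n\theta\log^26}\,\big(\Tr[\sigma^{(n)}T^\theta]\big)^{1/\theta}.
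\]
This is a dimension-free reverse hypercontractive inequality from exponent $\theta$ to exponent $-\theta$, with a defect. It involves ordinary moments, and not the weighted norms to which the counterexample in \cite{Wu26} applies.
\end{remark}

Throughout this section we put $r:=1/\ell\in(0,1)$. We use the representation
\begin{equation}\label{eq:intrep}
x^{-r}=\int_0^\infty\frac{\mathrm d\mu(y)}{x+y},\qquad
rx^{-r}=\int_0^\infty\frac{x\,\mathrm d\mu(y)}{(x+y)^2},\qquad
\mathrm d\mu(y):=\frac{\sin\pi r}{\pi}\,y^{-r}\mathrm dy .
\end{equation}
The proof needs two lemmas. The first concerns one site. It is similar in spirit to the small incremental entangling bound \cite{VMV13}, in which a commutator is also bounded by the logarithm of a dimension.

\begin{lemm}\label{lemm:local}
Let $X>0$ and $Y\geq0$, and let $P$ be an orthogonal projector such that $[P,Y]=0$ and $PXP\leq\kappa Y$. Put $G:=\int_0^\infty(X+y)^{-1}Y(X+y)^{-1}\mathrm d\mu(y)$. Then
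\begin{equation}\label{eq:local}
\pm\ii[P,X^{-r}]\leq G+\Big(\frac{\e r}{4}+\sinh\frac12\Big)X^{-r}.
\end{equation}
\end{lemm}

\begin{proof}
Let $S:=\I-2P$, $Z:=X+Y$ and $W:=Z^{-r}$. For $a>0$, expanding $(a+2P)X(a+2P)\geq0$ gives $-2(PX+XP)\leq aX+\frac4aPXP$. Hence
\[
SXS\leq(1+a)X+4\Big(1+\frac1a\Big)PXP .
\]
Take $a=4\kappa+1$. Since $SYS=Y$ and $PXP\leq\kappa Y$, we obtain $SZS\leq(4\kappa+2)Z=\e^{1/r}Z$. Conjugating by $S$ gives $Z\leq\e^{1/r}SZS$. We raise this inequality, and also $X\leq Z$, to the power $-r$:
\begin{equation}\label{eq:SWS}
SWS\leq\e\,W,\qquad W\leq X^{-r}.
\end{equation}
We now bound the commutators of $P$ with $W$ and with $X^{-r}-W$ separately.

Let $O:=W^{1/2}SW^{-1/2}$. Then $O^2=\I$, so that $OO^\dagger=(O^\dagger O)^{-1}$, and $\|O\|^2\leq\e$ by \eqref{eq:SWS}. The spectrum of $O^\dagger O$ therefore lies in $[\e^{-1},\e]$, and
\[
\big(\ii(O^\dagger-O)\big)^2=O^\dagger O+(O^\dagger O)^{-1}-2\leq\e+\e^{-1}-2=4\sinh^2\tfrac12 .
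\]
Since $W^{-1/2}[P,W]W^{-1/2}=-\frac12(O^\dagger-O)$, it follows that
\begin{equation}\label{eq:part1}
\pm\ii[P,W]\leq\sinh\tfrac12\cdot W\leq\sinh\tfrac12\cdot X^{-r}.
\end{equation}

Next, by \eqref{eq:intrep} and the resolvent identity,
\[
W':=X^{-r}-W=\int_0^\infty(X+y)^{-1}Y(Z+y)^{-1}\mathrm d\mu(y).
\]
Since $Y\leq Z$, the second formula in \eqref{eq:intrep} gives $\int(Z+y)^{-1}Y(Z+y)^{-1}\mathrm d\mu(y)\leq rW$. For any vector $u$, the Cauchy--Schwarz inequality and \eqref{eq:SWS} now yield
\[
|\langle u|W'S|u\rangle|^2\leq\langle u|G|u\rangle\cdot r\langle u|SWS|u\rangle\leq\langle u|G|u\rangle\cdot\e r\langle u|X^{-r}|u\rangle .
\]
As $[P,W']=\frac12(W'S-SW')$ and $W'$ is Hermitian, we conclude that
\begin{equation}\label{eq:part2}
|\langle u|\ii[P,W']|u\rangle|\leq|\langle u|W'S|u\rangle|\leq\langle u|G|u\rangle+\frac{\e r}4\langle u|X^{-r}|u\rangle .
\end{equation}
Adding \eqref{eq:part1} and \eqref{eq:part2} proves \eqref{eq:local}.
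\end{proof}

Let $V_i:A_i\to B_iE_i$ be a Stinespring isometry of $\cN_i$, and put
\[
V:=\I_R\otimes V_1\otimes\cdots\otimes V_n,\qquad P_i:=V_iV_i^\dagger,\qquad\sN:=\sum_{i=1}^n(\I-P_i).
\]
Operators on $RB^n$ are extended by the identity on $E^n$, so that $\Nd(T)=V^\dagger TV$. The second lemma says that the semigroup absorbs the rotation generated by $\sN$.

\begin{lemm}\label{lemm:rotation}
For every $T>0$ on $RB^n$, every $t>0$ and every $\vartheta\in[-t,t]$,
\[
\e^{-\ii\vartheta\sN}\,\Phi_t(T)^{-r}\,\e^{\ii\vartheta\sN}\leq\e^{3nt/2}\,T^{-r}.
\]
\end{lemm}

\begin{proof}
For $s\in[0,t]$, let $X_s:=\Phi_s(T)>0$ and $Y_{s,i}:=\I_{B_i}\otimes\Tr_{B_i}[\sigma_iX_s]\geq0$. Then
\[
\frac{\mathrm d}{\mathrm ds}X_s=\sum_{i=1}^n(Y_{s,i}-X_s).
\]
The operator $Y_{s,i}$ acts trivially on $B_iE_i$, so it commutes with $P_i$. The adjoint of the CP map in Definition~\ref{defn:dom} is CP, which gives $V_i^\dagger X_sV_i\leq\kappa\,\I_{A_i}\otimes\Tr_{B_i}[\sigma_iX_s]$. Conjugating by $V_i$, we get $P_iX_sP_i\leq\kappa P_iY_{s,i}\leq\kappa Y_{s,i}$. Thus Lemma~\ref{lemm:local} applies to $(X_s,Y_{s,i},P_i)$. Let $G_{s,i}$ be the corresponding operator $G$. Differentiating \eqref{eq:intrep} gives
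\[
\frac{\mathrm d}{\mathrm ds}X_s^{-r}=\sum_{i=1}^n\big(rX_s^{-r}-G_{s,i}\big).
\]
Fix a vector $u$, and put $\beta:=\vartheta/t\in[-1,1]$, $u_s:=\e^{\ii\beta s\sN}u$ and $f(s):=\langle u_s|X_s^{-r}|u_s\rangle$. By Lemma~\ref{lemm:local},
\[
f'(s)=\sum_{i=1}^n\big\langle u_s\big|\,rX_s^{-r}-G_{s,i}+\beta\,\ii[P_i,X_s^{-r}]\,\big|u_s\big\rangle
\leq n\Big(r+\frac{\e r}4+\sinh\frac12\Big)f(s).
\]
Since $r\leq1/\log6$, the number in parentheses is less than $1.46$. Hence $f(t)\leq\e^{3nt/2}f(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:RHC}]
Put $a:=\ell\theta\in(0,1)$, so that $t=\pi a$ and $\theta=ra$. On the strip $0\leq\operatorname{Re}w\leq1$, define
\[
z(w):=\frac{\sin\frac\pi2(w-a)}{\sin\frac\pi2(w+a)} .
\]
The denominator does not vanish on the strip. Since $|\sin(x+\ii y)|^2=\sin^2x+\sinh^2y$, the function $z$ is analytic and bounded there. It satisfies $z(a)=0$, and for real $y$,
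\[
|z(\ii y)|=1,\qquad z(1+\ii y)=\e^{\ii\vartheta(y)},\quad\text{where }\ \vartheta(y)=2\arctan\Big(\tanh\frac{\pi y}2\,\tan\frac{\pi a}2\Big)\in(-t,t).
\]
Let $z^{\sN}:=\prod_{i=1}^n\big(P_i+z(\I-P_i)\big)$. This polynomial in $z$ equals $VV^\dagger$ at $z=0$, and $\e^{\ii\vartheta\sN}$ at $z=\e^{\ii\vartheta}$. With $X:=\Phi_t(T)$, consider the bounded analytic operator-valued function
\[
\Xi(w):=X^{-rw/2}\;z(w)^{\sN}\;T^{rw/2}.
\]
On the line $\operatorname{Re}w=0$ it is a product of unitaries. On the line $\operatorname{Re}w=1$, Lemma~\ref{lemm:rotation} gives
\[
\|\Xi(1+\ii y)\|^2=\big\|X^{-r/2}\,\e^{\ii\vartheta(y)\sN}\,T^{r/2}\big\|^2\leq\e^{3nt/2}.
\]
Hadamard's three-lines theorem, applied to the matrix elements of $\Xi$ between unit vectors, yields
\[
\big\|X^{-\theta/2}VV^\dagger T^{\theta/2}\big\|^2=\|\Xi(a)\|^2\leq\e^{3nta/2}=\e^{3\pi n\ell^2\theta^2/2}\leq\e^{5n\ell^2\theta^2}.
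\]
By the polar decompositions of $X^{-\theta/2}V$ and $T^{\theta/2}V$, the left-hand side equals
\[
\big\|\Nd(T^\theta)^{1/2}\;\Nd(X^{-\theta})\;\Nd(T^\theta)^{1/2}\big\| .
\]
Since $\Nd(T^\theta)>0$, this proves \eqref{eq:RHC}.
\end{proof}

We record the form which the theorem takes for a test.

\begin{coro}\label{coro:test}
Let $\theta$ and $t$ be as in Theorem~\ref{theo:RHC}, and let $0\leq\Pi\leq\I$ act on $RB^n$. Suppose that a unit vector $v$ and a number $\lambda>0$ satisfy $\lambda\proj v\leq\Nd(\Pi)$. Then, for every $\delta>0$,
\[
\Tr\big[\Nn(\proj v)\,\log(\Phi_t(\Pi)+\delta\I)\big]\geq-5n\ell^2\theta-\frac1\theta\log\frac1\lambda .
\]
\end{coro}

\begin{proof}
Let $T:=\Pi+\delta\I$. Then $T^\theta\geq\Pi$, so that $\Nd(T^\theta)\geq\lambda\proj v$. This is equivalent to $\langle v|[\Nd(T^\theta)]^{-1}|v\rangle\leq1/\lambda$. By Theorem~\ref{theo:RHC},
\[
\Tr\big[\Nn(\proj v)\,\Phi_t(T)^{-\theta}\big]\leq\e^{5n\ell^2\theta^2}/\lambda .
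\]
The second inequality of Lemma~\ref{lemm:var} completes the proof.
\end{proof}

In all the applications we choose $\theta$ in the same way. If $0<x<4n$, then
\begin{equation}\label{eq:theta}
\theta:=\frac1{2\ell}\sqrt{\frac xn}\qquad\text{satisfies}\qquad0<\theta<\frac1\ell\quad\text{and}\quad5n\ell^2\theta+\frac x\theta\leq5\ell\sqrt{nx}.
\end{equation}

\section{Second-Order Fano-type Inequality for Entangled Codewords}\label{sec:Fano}

\begin{theo}[Second-order Fano-type inequality for quantum channels]\label{theo:Fano}
Let $\cN$ be a channel, let $\{\Pi^m\}_{m\in\cM}$ be a POVM on $B^n$, and let $q$ be a probability distribution on a finite set $\cK$. Suppose that unit vectors $v(m,k)$ on $A^n$ and numbers $\lambda(m,k)>0$ satisfy
\begin{equation}\label{eq:matched}
\lambda(m,k)\,\proj{v(m,k)}\leq\Nd(\Pi^m)\qquad\text{for all }(m,k)\in\cM\times\cK,
\end{equation}
and that $\prod_{m,k}\lambda(m,k)^{q(k)/|\cM|}\geq1-\eps$ for some $\eps\in(0,1)$. Then
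\begin{equation}\label{eq:Fano}
\log|\cM|\leq I(M;B^n)_\omega+5\ell\sqrt{nL}+L,
\end{equation}
where $\omega:=\frac1{|\cM|}\sum_m\proj m\otimes\omega^m$ and $\omega^m:=\sum_kq(k)\,\Nn(\proj{v(m,k)})$.
\end{theo}

\begin{remark}
We say that codewords obeying \eqref{eq:matched} are \emph{matched} to the decoder. If $v(m,k)$ is an eigenvector of $\Nd(\Pi^m)$, then \eqref{eq:matched} holds with $\lambda(m,k)$ equal to its success probability. This covers the codewords which are optimal for the given decoder. It also covers all classical codewords of a c-q channel, since $\Nd(\Pi^m)$ is then diagonal. In that case the theorem gives an independent proof of \eqref{eq:CDR}, with $2\sqrt{d_B}$ replaced by $5\log(4\min\{|\cX|,d_B\}+2)$. This constant is larger in small dimensions, but it grows only logarithmically.
\end{remark}

\begin{remark}\label{rem:false}
Condition \eqref{eq:matched} cannot be replaced by a bound on the success probabilities. For the noiseless qubit channel, take the codewords $\sqrt{1-\eps}\,|m\rangle+\sqrt\eps\,|0^n\rangle$ with $m\in\{0,1\}^n\setminus\{0^n\}$. A measurement in the computational basis decodes each of them with probability $1-\eps$. However, $I(M;B^n)$ is at most the entropy of the diagonal of the average state, which is at most $(1-\eps)\log|\cM|+\log2$.
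\end{remark}

\begin{proof}[Proof of Theorem~\ref{theo:Fano}]
By \eqref{eq:matched} and domination, $\lambda(m,k)\leq\kappa^n\Tr[\sigma^{\otimes n}\Pi^m]$. The inequality of arithmetic and geometric means then gives $1-\eps\leq\kappa^n/|\cM|$. Thus $\log|\cM|\leq n\ell+L$, which implies \eqref{eq:Fano} when $L\geq4n$.

Suppose that $L<4n$, and choose $\theta$ by \eqref{eq:theta} with $x=L$. For $\delta>0$ let $T^m:=\Phi_t(\Pi^m)+\delta\I$. Since $\Phi_t$ is unital, $\sum_mT^m=(1+\delta|\cM|)\I$. Lemma~\ref{lemm:var}, Corollary~\ref{coro:test} and the concavity of the logarithm give
\begin{align*}
I(M;B^n)_\omega=\frac1{|\cM|}\sum_mD(\omega^m\|\omega_{B^n})
&\geq\frac1{|\cM|}\sum_m\Big(\Tr[\omega^m\log T^m]-\log\Tr[\omega_{B^n}T^m]\Big)\\
&\geq-5n\ell^2\theta-\frac1\theta\sum_{m,k}\frac{q(k)}{|\cM|}\log\frac1{\lambda(m,k)}-\log\Big(\frac1{|\cM|}+\delta\Big).
\end{align*}
The sum over $(m,k)$ is at most $L$. Letting $\delta\to0$ and using \eqref{eq:theta} proves \eqref{eq:Fano}.
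\end{proof}

\section{Second-Order Coding Bounds for a Quantum Channel}\label{sec:p2p}

\begin{theo}[Second-order bounds for classical and quantum communication]\label{theo:main}
For every finite-dimensional channel $\cN$, every $n\in\mathbb N$ and every $\eps\in(0,1)$,
\begin{align}
-5\ell\sqrt{nL'}-2L'\;&\leq\;\log M_C(n,\eps)-\chi(\cN^{\otimes n})\;\leq\;5\ell\sqrt{nL}+L,\label{eq:mainC}\\
-5\ell\sqrt{nL'}-2L'\;&\leq\;\log M_Q(n,\eps)-I_c(\cN^{\otimes n})\;\leq\;5\ell\sqrt{nL}+L.\label{eq:mainQ}
\end{align}
\end{theo}

\begin{remark}
In the upper bounds one may replace $\chi(\cN^{\otimes n})$ by $nC$, and $I_c(\cN^{\otimes n})$ by $nQ$. We do not claim this for the lower bounds. The theorem shows that \eqref{eq:classical} holds for a quantum channel if and only if $\chi(\cN^{\otimes n})=nC-O(\sqrt n)$. Any slower approach to capacity is therefore caused by the regularization in \eqref{eq:capacities}.
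\end{remark}

\begin{remark}
The order of the bounds in \eqref{eq:mainC} is optimal. For the classical erasure channel with $d$ input letters and erasure probability $\frac12$, the normal approximation \cite{Str62,PPV10} reads
\[
\log M_C(n,\eps)-\chi(\cN^{\otimes n})=\tfrac12\,g(\eps)\sqrt n\,\log d+o(\sqrt n),
\]
where $g$ is the standard normal quantile function. Moreover, $g(\eps)\sim\sqrt{2L}$ as $\eps\to1$, and $g(\eps)\sim-\sqrt{2L'}$ as $\eps\to0$. Hence the dependence on $n$, on $d$, and on $\eps$ in these two limits is correct up to a universal factor.
\end{remark}

The upper and lower bounds both follow from the next lemma, which converts a positive moment for one input into a negative moment for another.

\begin{lemm}[Reversal of moments]\label{lemm:reversal}
Let $0<\theta<1/\ell$, $c:=5n\ell^2\theta^2$ and $\mu>0$.
\begin{enumerate}
\item[(a)] Suppose that a state $\rho$ on $RA^n$ and an operator $T\geq0$ on $RB^n$ satisfy $\Tr_RT\leq\I$ and $\Tr[\Nn(\rho)T^\theta]>\mu$. Then there are a pure state on $RA^n$, with output $\omega$, and an operator $\widehat T>0$ such that
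\[
\Tr_R\widehat T\leq\I,\qquad\Tr[\omega\,\widehat T^{-\theta}]\leq\e^c/\mu .
\]
\item[(b)] Suppose that an ensemble $\{p(x),\rho^x\}$ on $A^n$ and operators $T_x\geq0$ on $B^n$ satisfy $\sum_xp(x)T_x\leq\I$ and $\sum_xp(x)\Tr[\Nn(\rho^x)T_x^\theta]>\mu$. Then there are an ensemble of pure inputs, with probabilities $\widehat p(x)$ and outputs $\omega^x$, and operators $\widehat T_x>0$ such that
\[
\sum_x\widehat p(x)\widehat T_x\leq\I,\qquad\Tr[\omega^x\,\widehat T_x^{-\theta}]\leq\e^c/\mu\quad\text{for all }x .
\]
\end{enumerate}
\end{lemm}

\begin{proof}
The moment hypotheses are strict inequalities. By mixing in a small multiple of $\I/d_R$ in (a), or of $\I$ in (b), we may therefore assume that $T>0$ and $T_x>0$. Let $t=\pi\ell\theta$.

(a) The largest eigenvalue of $\Nd(T^\theta)$ exceeds $\mu$. Take a corresponding unit eigenvector as the input, and let $\widehat T:=\Phi_t(T)$. The moment bound follows from Theorem~\ref{theo:RHC}. Since $\Phi_t$ is unital, CP and acts only on $B^n$, we have $\Tr_R\widehat T=\Phi_t(\Tr_RT)\leq\I$.

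(b) Let $\lambda_x>0$ be the largest eigenvalue of $\Nd(T_x^\theta)$, and take a corresponding unit eigenvector as the input with label $x$. By convexity,
\[
\zeta:=\sum_xp(x)\lambda_x^{1/\theta}\geq\Big(\sum_xp(x)\lambda_x\Big)^{1/\theta}>\mu^{1/\theta}.
\]
Define $\widehat p(x):=p(x)\lambda_x^{1/\theta}/\zeta$ and $\widehat T_x:=\zeta\lambda_x^{-1/\theta}\,\Phi_t(T_x)$. Then $\sum_x\widehat p(x)\widehat T_x=\Phi_t\big(\sum_xp(x)T_x\big)\leq\I$. By Theorem~\ref{theo:RHC},
\[
\Tr[\omega^x\widehat T_x^{-\theta}]\leq\zeta^{-\theta}\lambda_x\cdot\e^c/\lambda_x\leq\e^c/\mu .\qedhere
\]
\end{proof}

For the lower bounds, the positive moment is supplied by the following lemma, which we prove in Appendix~\ref{app:moment}.

\begin{lemm}\label{lemm:moment}
Let $\omega$ be a state on $RB$, let $\tau>0$ be a state on $R$, and let $0<\theta<1$. There is an operator $T\geq0$ on $RB$ such that
\[
\Tr_R[\tau T]\leq\I_B,\qquad\Tr[\omega T^\theta]>\tfrac13\,\e^{\theta D(\omega\|\tau\otimes\omega_B)} .
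\]
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Write $f_n$ for $\chi(\cN^{\otimes n})$ in the classical case, and for $I_c(\cN^{\otimes n})$ in the quantum case.

\smallskip
\emph{Upper bounds.} If $L\geq4n$, they follow from \eqref{eq:crude} and $f_n\geq0$. Otherwise, choose $\theta$ by \eqref{eq:theta} with $x=L$. Consider an $(n,M,\eps)$ code, and let $0<\mu<(1-\eps)M^\theta$. Every test $0\leq\Pi\leq\I$ satisfies $(M\Pi)^\theta\geq M^\theta\Pi$.

For a classical code, Lemma~\ref{lemm:reversal}(b) therefore applies with uniform $p$ and $T_m=M\Pi^m$. Let $\bar\omega:=\sum_x\widehat p(x)\omega^x$. By Lemma~\ref{lemm:var} and the concavity of the logarithm,
\[
f_n\geq\sum_x\widehat p(x)D(\omega^x\|\bar\omega)\geq\frac{\log\mu-c}\theta-\log\sum_x\widehat p(x)\Tr[\bar\omega\,\widehat T_x]\geq\frac{\log\mu-c}\theta .
\]
For a quantum code, Lemma~\ref{lemm:reversal}(a) applies with $T=M\Pi$, where $\Pi$ is given by \eqref{eq:qtest}. By Lemma~\ref{lemm:var},
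\[
f_n\geq D(\omega\|\I_R\otimes\omega_{B^n})\geq\frac{\log\mu-c}\theta-\log\Tr[\omega_{B^n}\Tr_R\widehat T]\geq\frac{\log\mu-c}\theta .
\]
In both cases, letting $\mu\to(1-\eps)M^\theta$ gives $\log M\leq f_n+(c+L)/\theta\leq f_n+5\ell\sqrt{nL}$.

\smallskip
\emph{Lower bounds.} If $L'\geq4n$, a code of size one suffices, because $f_n\leq n\ell$. Otherwise, choose $\theta$ by \eqref{eq:theta} with $x=L'$. Put $\mu:=\frac13\e^{\theta f_n}$, and define $\gamma$ by $\log\gamma:=f_n-(c+L')/\theta$. Then
\begin{equation}\label{eq:gamma}
\log\gamma\geq f_n-5\ell\sqrt{nL'},\qquad\gamma^\theta\e^c/\mu=3\e^{-L'}=\eps/4 .
\end{equation}
For an operator $\widehat T>0$, its spectral projector $\Pi$ for the interval $[\gamma,\infty)$ satisfies
\begin{equation}\label{eq:Markov}
\Pi\leq\widehat T/\gamma,\qquad\I-\Pi\leq\gamma^\theta\,\widehat T^{-\theta}.
\end{equation}

In the classical case, take an ensemble $\{p(x),\rho^x\}$ which attains $f_n$ and has $p(x)>0$ for all $x$. Apply Lemma~\ref{lemm:moment} to the state $\sum_xp(x)\proj x\otimes\Nn(\rho^x)$, with $\tau=\sum_xp(x)\proj x$, and put $T_x:=\langle x|T|x\rangle$. The operator Jensen inequality gives $\langle x|T^\theta|x\rangle\leq T_x^\theta$, so the hypotheses of Lemma~\ref{lemm:reversal}(b) hold. Let $\Pi^x$ be the projectors associated with the resulting operators $\widehat T_x$. By \eqref{eq:gamma} and \eqref{eq:Markov},
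\[
\Tr[\omega^x(\I-\Pi^x)]\leq\eps/4,\qquad\sum_x\widehat p(x)\Pi^x\leq\I/\gamma .
\]
Lemma~\ref{lemm:HN} with $M=\lfloor\gamma\eps/8\rfloor+1$ gives a code with error at most $\eps$. Its size satisfies $\log M\geq\log\gamma-\log(8/\eps)\geq\log\gamma-L'$, which proves the lower bound in \eqref{eq:mainC}.

In the quantum case, apply Lemma~\ref{lemm:moment} to the output of an input attaining $f_n$, with $\tau=\I/d_R$. The relative entropy in that lemma is $f_n+\log d_R$. Hence $T/d_R$ satisfies the hypotheses of Lemma~\ref{lemm:reversal}(a). Let $v$ and $\widehat T$ be the resulting input and operator, let $\Pi$ be the projector associated with $\widehat T$, and put $|\psi\rangle:=V|v\rangle$. By \eqref{eq:gamma} and \eqref{eq:Markov},
\[
\langle\psi|\Pi|\psi\rangle\geq1-\eps/4,\qquad\Tr_R\Pi\leq\I/\gamma .
\]
The unit vector $\widetilde\psi:=\Pi\psi/\|\Pi\psi\|$ is within purified distance $\sqrt\eps/2$ of $\psi$. We bound its min-entropy as in \cite[Lemma 1]{BT26}. Let $|\xi\rangle:=\widetilde\psi_{E^n}^{-1/2}|\widetilde\psi\rangle$, with the inverse taken on the support. Complementary marginals of a vector have the same non-zero eigenvalues. Since $\xi_{E^n}$ is a projector and $\Pi|\xi\rangle=|\xi\rangle$, it follows that $\xi_{RB^n}\leq\Pi$. Hence $\xi_{B^n}\leq\I/\gamma$, and so $\xi_{RE^n}\leq\I/\gamma$. Conjugating by $\widetilde\psi_{E^n}^{1/2}$ gives $\widetilde\psi_{RE^n}\leq\gamma^{-1}\I_R\otimes\widetilde\psi_{E^n}$. Thus
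\[
H_{\min}^{\sqrt\eps/2}(R|E^n)_\psi\geq\log\gamma .
\]
Lemma~\ref{lemm:MW} with $\delta=\sqrt\eps$ and $\eta=\sqrt\eps/2$ now gives a code with fidelity at least $1-\eps$ and
\[
\log M\geq\log\gamma-\log(32/\eps^2)\geq\log\gamma-2L'.
\]
This proves the lower bound in \eqref{eq:mainQ}, even for entanglement transmission.
\end{proof}

For private communication we prove the converse bound only.

\begin{theo}[Second-order strong converse bound for private communication]\label{theo:private}
For every finite-dimensional channel $\cN$, every $n\in\mathbb N$ and every $\eps\in(0,1)$,
\[
\log M_P(n,\eps)\leq I_p(\cN^{\otimes n})+10\ell\sqrt{nL}+L .
\]
\end{theo}

\begin{proof}
By \eqref{eq:crude} we may assume that $L<4n$. Choose $\theta$ by \eqref{eq:theta} with $x=L$. As in \cite{BT26}, we begin by passing to the privacy test of \cite{WTB17}.

Given an $(n,M,\eps)$ private code, purify Alice's state $\sum_kp(k)\proj k_K\otimes\rho^k$ by a sufficiently large system $A'$, and put $R:=KA'$. Implement Bob's measurement by the isometry
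\[
W:=\sum_k|k\rangle_{\widehat K}\otimes\big(|k\rangle\otimes\sqrt{\Pi^k}\big):\;B^n\to\widehat KB' .
\]
The final vector on $K\widehat KA'B'E^n$ purifies the state which the code produces on $K\widehat KE^n$. By Uhlmann's theorem, it has squared overlap at least $1-\eps$ with a purification of the ideal state. Every such purification has the form $M^{-1/2}\sum_k|kk\rangle\otimes U_k|\varphi\rangle$, with a unit vector $\varphi$ on $A'B'E^n$ and unitaries $U_k$ on $A'B'$. It therefore lies in the range of the projector
\[
\Gamma_0:=\frac1M\sum_{k,l}|kk\rangle\langle ll|\otimes U_kU_l^\dagger\;\leq\;\sum_k\proj{kk}\otimes\I .
\]
On $RB^n$, define $\Gamma:=W^\dagger\Gamma_0W$ and $\Pi:=\sum_k\proj k\otimes\I_{A'}\otimes\Pi^k$. Let $\mathcal Z$ denote complete dephasing of $K$. Then
\[
0\leq\Gamma\leq\Pi\leq\I,\qquad\mathcal Z(\Gamma)=\Pi/M,\qquad\|\Nd(\Gamma)\|\geq1-\eps .
\]

Let $v$ be a top unit eigenvector of $\Nd(\Gamma)$, and put $\omega:=\Nn(\proj v)$. Since $(1-\eps)\proj v\leq\Nd(\Gamma)\leq\Nd(\Pi)$, Corollary~\ref{coro:test} applies to $v$ with both tests. Measuring $K$ on $v$ and discarding $A'$ defines an ensemble of inputs. The conditional entropies below refer to this ensemble.

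The vector $V|v\rangle$ is pure, and it remains pure given the value of $K$. Hence $H(K|E^n)$ is the entropy of $\mathcal Z(\omega)$ minus the entropy of $\omega$, which is $D(\omega\|\mathcal Z(\omega))$. Moreover, $\Tr[\mathcal Z(\omega)\Phi_t(\Gamma)]=\Tr[\omega\,\Phi_t(\Pi)]/M\leq1/M$. We apply Lemma~\ref{lemm:var} with $T=\Phi_t(\Gamma)+\delta\I$, use Corollary~\ref{coro:test} and \eqref{eq:theta}, and let $\delta\to0$. This gives
\[
H(K|E^n)\geq\log M-5\ell\sqrt{nL}.
\]
Next, $\Phi_t(\Pi)$ is block diagonal in $K$ and acts trivially on $A'$, and its partial trace over $K$ is $\I$. The same argument with $T=\Phi_t(\Pi)+\delta\I$ gives
\[
-H(K|B^n)=D\big(\mathcal Z(\omega_{KB^n})\,\big\|\,\I_K\otimes\omega_{B^n}\big)\geq-5\ell\sqrt{nL}.
\]
The claim follows, because $H(K|E^n)-H(K|B^n)=I(K;B^n)-I(K;E^n)\leq I_p(\cN^{\otimes n})$.
\end{proof}

Since these bounds hold for all $n$ and $\eps$, they also control exponentially small errors and success probabilities.

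\begin{coro}[Quadratic exponents]\label{coro:exp}
Consider classical or quantum communication over a finite-dimensional channel at a rate $R_0\geq0$. Suppose that the distance $\Delta$ from $R_0$ to the relevant capacity lies in $(0,\ell]$, and put $E_0:=\Delta^2/(30\ell^2)$.
\begin{enumerate}
\item[(i)] If $R_0$ is above capacity, then for every $n$, each code with $\log M\geq nR_0$ has success probability (or fidelity) at most $\e^{-nE_0}$.
\item[(ii)] If $R_0$ is below capacity, then for all sufficiently large $n$ there is a code with $\log M\geq nR_0$ and error at most $12\,\e^{-nE_0}$.
\end{enumerate}
Statement (i) also holds for private communication, with $E_0/4$ in place of $E_0$.
\end{coro}

\begin{proof}
From $\Delta\leq\ell$ and $\ell\geq\log6$ we get $5\ell\sqrt{E_0}+2E_0\leq0.96\,\Delta$. For (i), apply the upper bounds of Theorem~\ref{theo:main} with $L=nE_0$, or Theorem~\ref{theo:private} with $L=nE_0/4$. They show that a code violating (i) has rate at most the capacity plus $0.96\,\Delta$, a contradiction. For (ii), apply the lower bounds with $L'=nE_0$. By \eqref{eq:capacities}, $f_n/n$ is within $0.04\,\Delta$ of the capacity for all large $n$.
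\end{proof}

The exponent in (ii) does not depend on the number of channel uses across which the inputs must be entangled to reach the rate $R_0$.

\section{Second-Order Strong Converse Bound for a Quantum Broadcast Channel}\label{sec:BC}

We finally return to broadcast channels, for which \eqref{eq:CDR} was devised. One choice of codewords is matched to the decoders of all the receivers at once.

\begin{theo}[Second-order strong converse bound for broadcast channels]\label{theo:BC}
Let $\cN$ be a finite-dimensional quantum broadcast channel with $J$ receivers, and let $\eps\in(0,1)$. For a code of blocklength $n$, the tuple
\[
\Big(\tfrac1n\max\{\log|\cM_j|-\Delta_j,\,0\}\Big)_{j=1}^J
\]
belongs to $\cC_\cN$ in each of the following cases.
\begin{enumerate}
\item[(i)] The code meets the geometric average error criterion with error $\eps$, and $\Delta_j=5\ell_j\sqrt{nL}+L$.
\item[(ii)] The code meets the average error criterion with error $\eps$, and $\Delta_j=5\ell_j\sqrt{nL_1}+2L_1+\log(2J\Lambda)$. Here $L_1:=L+\log2$ and $\Lambda:=1+\sum_j\log|\cM_j|$.
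\end{enumerate}
\end{theo}

\begin{remark}
The argument for \eqref{eq:crude} gives $\log|\cM_j|\leq n\ell_j+L$. Hence $\log\Lambda=O(\log n)$, and $\Delta_j=O(\sqrt n)$ in both cases, for a fixed channel and fixed $\eps$.
\end{remark}

\begin{remark}
For a c-q degraded broadcast channel, $\cC_\cN$ is contained in the entropic region of Yard, Hayden and Devetak \cite{YHD11}. The converse in \cite{CDR19} concerns that outer region and the maximal error criterion. Theorem~\ref{theo:BC} implies it, with different constants.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{theo:BC}]
(i) Let $v(\mathbf m)$ be a top unit eigenvector of $\Nd(\Pi_1^{m_1}\otimes\cdots\otimes\Pi_J^{m_J})$. Its eigenvalue $\lambda(\mathbf m)$ is at least $s(\mathbf m)$. For every $j$,
\[
\lambda(\mathbf m)\,\proj{v(\mathbf m)}\leq\Nd(\Pi_j^{m_j}\otimes\I).
\]
Thus Theorem~\ref{theo:Fano} applies to the marginal channel of receiver $j$, with $k$ the tuple of the other messages and $q$ uniform. If $M_1,\dots,M_J$ are independent and uniform, and Alice sends $v(M_1,\dots,M_J)$, we obtain
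\[
\log|\cM_j|-\Delta_j\leq I(M_j;B_{[j]}^n),\qquad j=1,\dots,J .
\]

It remains to check that the tuple with entries $\frac1nI(M_j;B_{[j]}^n)$ belongs to $\cC_\cN$. Use the channel in many blocks of length $n$. For each $j$ independently, draw a random codebook whose letters are independent and uniform on $\cM_j$. In each block, Alice sends $v(\mathbf m)$, where $\mathbf m$ lists the current letters of the $J$ selected codewords. After averaging over the other codebooks, receiver $j$ sees a memoryless c-q channel whose mutual information for uniform inputs is $I(M_j;B_{[j]}^n)$. By the random coding theorem \cite{Hol98,SW97}, he has a decoder, depending only on his own codebook, whose expected error vanishes at every smaller rate. A union bound over the receivers proves the claim.

(ii) In Appendix~\ref{app:exp} we construct a code with message sets of sizes $W_j\geq(1-\eps)|\cM_j|/(4J\Lambda)$, in which every message tuple is decoded with probability at least $(1-\eps)/2$. Apply (i) to this code, with $L_1$ in place of $L$, and use $\log W_j\geq\log|\cM_j|-L_1-\log(2J\Lambda)$.
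\end{proof}

\appendix

\section{Proof of Lemma~\ref{lemm:moment}}\label{app:moment}

We use Frenkel's formula \cite{Fre23}, in the form given in \cite{HT24}: for states $\omega$ and $\nu>0$,
\begin{equation}\label{eq:Frenkel}
D(\omega\|\nu)=\int_1^\infty\Big(\frac{\Tr(\omega-\gamma\nu)_+}{\gamma}+\frac{\Tr(\nu-\gamma\omega)_+}{\gamma^2}\Big)\mathrm d\gamma .
\end{equation}
Here $(\cdot)_+$ denotes the positive part. Put $D_0:=D(\omega\|\tau\otimes\omega_B)$ and
\[
\mathcal T:=\{T\geq0:\Tr[\omega T^\theta]\geq1\}.
\]
This set is convex, by the operator concavity of $x\mapsto x^\theta$.

Fix a state $\xi>0$ on $B$, and let $\nu:=\tau\otimes\xi$. Then $D(\omega\|\nu)=D_0+D(\omega_B\|\xi)\geq D_0$. Define $b$ by
\[
\e^b:=\max_\Pi\frac{(\Tr[\omega\Pi])^{1/\theta}}{\Tr[\nu\Pi]},
\]
where $\Pi$ ranges over the compact set of non-zero projectors. The choice $\Pi=\I$ shows that $b\geq0$.

For $\gamma\geq1$, let $\Pi_\gamma$ be the support projector of $(\omega-\gamma\nu)_+$, and let $q:=\Tr[\omega\Pi_\gamma]$. Then $\Tr[\nu\Pi_\gamma]\leq q/\gamma$, so that $q^{1/\theta}\leq\e^bq/\gamma$. Therefore
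\[
\Tr(\omega-\gamma\nu)_+\leq q\leq\min\big\{1,(\e^b/\gamma)^{\theta/(1-\theta)}\big\}.
\]
The second term in \eqref{eq:Frenkel} integrates to at most $1$. Hence
\[
D_0\leq D(\omega\|\nu)\leq b+\frac{1-\theta}\theta+1=b+\frac1\theta .
\]
If $\Pi$ attains the maximum above, then $T:=\Pi/(\Tr[\omega\Pi])^{1/\theta}$ belongs to $\mathcal T$, and $\Tr[\nu T]=\e^{-b}$. We have shown that
\begin{equation}\label{eq:inf}
\inf_{T\in\mathcal T}\Tr[(\tau\otimes\xi)T]\leq\e^{1/\theta-D_0}
\end{equation}
for all states $\xi>0$. For any state $\xi$ and any $\delta\in(0,1)$, there is a state $\xi'>0$ with $(1-\delta)\xi\leq\xi'$. So \eqref{eq:inf} holds for all states $\xi$.

The expression in \eqref{eq:inf} is bilinear in $(\xi,T)$, and the set of states is compact and convex. By the minimax theorem \cite{Sio58},
\[
\inf_{T\in\mathcal T}\big\|\Tr_R[\tau T]\big\|\leq\e^{1/\theta-D_0}<3^{1/\theta}\e^{-D_0}.
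\]
Choose $T\in\mathcal T$ for which this norm is less than $3^{1/\theta}\e^{-D_0}$. The norm is non-zero, because $\tau>0$ and $T\neq0$. Dividing $T$ by it gives the required operator.\qed

\section{An Expurgation Argument}\label{app:exp}

The following construction is a variant of Willems' grouping argument \cite{Wil90}. It applies even when the average success probability is small. Put $p:=1-\eps$.

For $0\leq j\leq J$, call a prefix $(m_1,\dots,m_j)$ \emph{good} if the average of $s(\mathbf m)$ over the remaining messages is at least $p\,(1-\frac j{2J})$. The empty prefix is good by assumption. Consider a good prefix of length $j-1$, and let $f$ be the fraction of the messages $m_j\in\cM_j$ that extend it to a good prefix. Since $s\leq1$,
\[
p\Big(1-\frac{j-1}{2J}\Big)\leq f+p\Big(1-\frac j{2J}\Big),
\]
and so $f\geq p/(2J)$.

Define
\[
W_j:=\max\Big\{1,\Big\lfloor\frac{p\,|\cM_j|}{2J\Lambda}\Big\rfloor\Big\}\geq\frac{p\,|\cM_j|}{4J\Lambda}.
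\]
We claim that $\cM_j$ can be coloured with $W_j$ colours so that every good prefix of length $j-1$ has a good extension of every colour. This is clear if $W_j=1$. Otherwise, colour the messages independently and uniformly at random. A given good prefix misses a given colour with probability at most
\[
\exp\Big(-\frac{p\,|\cM_j|}{2JW_j}\Big)\leq\e^{-\Lambda}.
\]
There are at most $\prod_i|\cM_i|=\e^{\Lambda-1}$ pairs of a prefix and a colour, so a suitable colouring exists.

The messages of the new code are the colours. Given a tuple of colours, Alice successively chooses $m_1,\dots,m_J$ with these colours so that every prefix is good, and she sends $\rho^{\mathbf m}$. Each receiver applies his original measurement and reports the colour of the outcome. Since $\mathbf m$ is good, all of them succeed with probability at least $s(\mathbf m)\geq p/2$.\qed

\end{document}
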